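# WHEN POLICY GRADIENTS FIND THE BEST MARKOV POLICY FOR A TEMPORAL PATTERN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The long-run frequency of a temporal pattern is a basic example of an average path-dependent utility (APDU). A policy-gradient theorem is available for this objective, but the objective is generally not concave in the occupancy measure, so the usual optimality guarantees do not apply. We ask whether the gradient leads to the best Markov policy, and show that the answer depends on how quickly a pattern can be restarted. We first consider finite MDPs in which the first state of each pattern can be reached in one step. For one pattern, or a geometric mean of several, every critical policy is globally optimal. Softmax gradient ascent with a log barrier reaches a factor $e^{-\varepsilon}$ of the optimum in polynomially many steps, with a bound independent of the transition probabilities. We then let a reset take $D$ steps on average. The same algorithm attains a factor arbitrarily close to $D$, while attaining $D^{1-\delta}$ is NP-hard for every $\delta>0$ and all large $D$. For every rational $D>1$, a single pattern can already have suboptimal local maxima. Our analysis also shows that the exact likelihood of a stationary Markov chain, observed along one path, has a unique critical point on any finite alphabet.

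## 1 INTRODUCTION

Many preferences in continuing control concern the order of events, even when the controller has no memory. Anonymous (2027) formalise such preferences as average path-dependent utilities and derive policy-gradient theorems for them. Their running example is a router with modes A and B. When the router is paid for each occurrence of ABB, their actor–critic methods find the best switching probability, $\sqrt2-1$. Would the gradient also find the best policy for a longer pattern, more modes, or random transitions?

We study this question in a finite continuing MDP. Under a Markov policy $\pi$ with stationary distribution $d_\pi$, a pattern $w=(s_0,a_0,\ldots,a_{k-1},s_k)$ has long-run frequency

$$f_w(\pi)=d_\pi(s_0)\prod_{t=0}^{k-1}\pi(a_t\mid s_t)\,P(s_{t+1}\mid s_t,a_t). \tag{1}$$

Our main objective is a weighted geometric mean of such frequencies,

$$G(\pi)=\prod_{i=1}^K f_{w_i}(\pi)^{\alpha_i},\qquad \alpha_i>0,\quad \sum_i\alpha_i=1. \tag{2}$$

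The ABB objective is a case of $K=1$. When each pattern is a single state, $\log G$ equals $-\mathrm{KL}(\alpha\|d_\pi)$ plus a constant, which is the distribution-matching objective of the same paper.

The factors in Eq. 1 compete. The policy must return to $s_0$ often and must also complete the pattern, and it cannot tell which of the two it is currently doing. The resulting objective need not even be quasi-concave in the occupancy measure (Section 8).

**Contributions.** First, we prove a logarithmic performance-difference inequality that holds in every communicating MDP. When one-step resets are available, it shows that all critical policies are globally optimal (Theorem 1). We determine exactly which separable increasing utilities of pattern frequencies have this property (Proposition 1), and we deduce uniqueness of the exact maximum-likelihood estimate of a stationary Markov chain (Corollary 1).

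Second, we show that slow resets make the problem hard (Theorem 2), and we give a gradient algorithm with a polynomial iteration bound (Theorem 3). Unless P = NP, the best approximation factor achievable in polynomial time with reset time $D$ is therefore $D^{1-o(1)}$, and policy gradient achieves this order.

## 2 RELATED WORK

**Path-dependent and general utilities.** Anonymous (2027) establish gradient identities for APDU and do not address global optimality. The standard global guarantees for general utilities use concavity in the occupancy measure (Hazan et al., 2019; Zhang et al., 2020). We take the log barrier from Agarwal et al. (2021), whose bound for additive rewards has additive error and involves a distribution-mismatch coefficient. Our bound has multiplicative error, which matters because pattern frequencies can be exponentially small.

**Memoryless and non-Markovian control.** Kar et al. (2026) derive policy gradients for non-Markovian processes, and DeWeese & Qu (2026) study suboptimal critical points of restricted policy classes. Vlassis et al. (2012) use the Motzkin–Straus theorem to prove that optimising a stochastic memoryless controller is NP-hard. Their argument also applies to a *sum* of pattern frequencies in a one-state MDP. It does not apply to one pattern or to Eq. 2, both of which have closed-form optima in that MDP.

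**Logarithmic coordinates.** Our Jensen step is the one that underlies geometric programming (Duffin et al., 1967). In reinforcement learning it has been used to bound returns from below (Dayan & Hinton, 1997; Ghosh et al., 2020). We apply it to a nonnegative cost and obtain a bound from above. Cubuktepe et al. (2017) use geometric programs to find feasible and locally optimal solutions of parametric MDPs.

**Markov-chain likelihoods.** Bisgaard & Travis (1991) treat existence and uniqueness for the likelihood equations of binary chains. Trendelkamp-Schroer et al. (2016) give a convex–concave formulation, in log stationary probabilities, for reversible chains with the initial-state factor omitted. We know of no earlier uniqueness theorem that keeps this factor and allows arbitrary finite chains.

## 3 PRELIMINARIES

**Continuing MDPs.** The MDP has a finite state space $\mathcal S$, at most $\bar A\ge2$ actions per state, and $N$ state–action pairs. A policy is *positive* if it gives every action positive probability. We assume that the MDP is communicating, so positive policies induce irreducible chains.

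If the induced kernel $P_\pi$ has one recurrent class, then $d_\pi^\top=\mathbf 1^\top(I-P_\pi+\mathbf 1\mathbf 1^\top)^{-1}$ is smooth in $\pi$. We write $\mu_\pi(s,a)=d_\pi(s)\pi(a\mid s)$ and $Pm(s,a)=\sum_yP(y\mid s,a)m(y)$.

**The Poisson equation.** If $P_\pi$ has one recurrent class and $\sum_s d_\pi(s)c(s)=0$, then $m=c+P_\pi m$ has a solution, unique up to an additive constant (Puterman, 1994).

**Critical policies.** A policy is *admissible* if it has one recurrent class and gives each listed pattern positive frequency. Positive policies are admissible and dense. An admissible policy is *critical* if the derivative of the objective towards every other policy is nonpositive. This includes all admissible local maxima, also those on the boundary. A star denotes the supremum over admissible policies.

## 4 PATTERN UTILITIES

A pattern is a finite state–action path whose transitions have positive probability. Its length $|w|\ge0$ is its number of actions. If $\#_i(\tau)$ counts occurrences of $w_i$ in a trajectory $\tau$, then $G$ is the APDU of

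$$u(\tau)=\prod_i\#_i(\tau)^{\alpha_i},$$

by the ergodic theorem and bounded convergence.

More generally, we consider

$$J(\pi)=U\big(\log f_{w_1}(\pi),\ldots,\log f_{w_K}(\pi)\big), \tag{3}$$

where $U$ is differentiable, concave, and nondecreasing in each coordinate. Examples are $\log G$ and $-\sum_i1/f_{w_i}$, which penalises the mean times between occurrences.

Let $\nu(s)$ be the total weight of the patterns that start at $s$. Let $n(s,a)$ be the weighted number of occurrences of $(s,a)$ in the patterns, and put $n(s)=\sum_an(s,a)$. Up to a constant, $\log G$ equals

$$L(\pi)=\sum_s\nu(s)\log d_\pi(s)+\sum_{s,a}n(s,a)\log\pi(a\mid s). \tag{4}$$

We also use Eq. 4 for an arbitrary distribution $\nu$ and arbitrary $n\ge0$. Admissibility then means one recurrent class, $d_\pi>0$ on the support of $\nu$, and $\mu_\pi>0$ on the support of $n$. Terms with zero weight are omitted, and ratios with zero numerator are read as zero.

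## 5 INTRODUCING A LOGARITHMIC COMPARISON OF POLICIES

**Motivation.** For the first sum in Eq. 4, the proxy reward of Anonymous (2027) is $\nu/d_\pi$ plus a constant. Its differential value is defined up to another constant, which has no effect on the gradient. To compare distant policies, we choose that constant so that the negative of the value is nonnegative. Define $m=m_\pi$ by

$$m=1-\frac{\nu}{d_\pi}+P_\pi m,\qquad \min_s m(s)=0. \tag{5}$$

Outside the support of $\nu$, Eq. 5 gives $m\ge1$. Hence **every zero of $m$ lies in the support of $\nu$**. For one pattern, $m$ is the expected time to reach its first state. Put

$$Q(s,a)=\frac{n(s,a)}{\pi(a\mid s)}-d_\pi(s)Pm(s,a),\qquad \lambda(s)=\sum_a\pi(a\mid s)Q(s,a)=n(s)-d_\pi(s)P_\pi m(s). \tag{6}$$

**Lemma 1.** *Let $\pi$ be admissible. The derivative of $L$ at $\pi$ towards $\pi'$ is $\sum_{s,a}(\pi'-\pi)(a\mid s)\,Q(s,a)$. For every positive $\pi'$,*

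$$L(\pi')-L(\pi)\le\sum_{\mu_\pi(s,a)>0}\pi(a\mid s)\,Q(s,a)\log\frac{\pi'(a\mid s)}{\pi(a\mid s)}-\mathrm{KL}(d_\pi\|d_{\pi'}). \tag{7}$$

*If $\pi$ is critical, then $Q(s,a)\le\lambda(s)$, with equality whenever $\pi(a\mid s)>0$. In that case*

$$L(\pi')-L(\pi)\le-\sum_s\lambda(s)\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi'(\cdot\mid s)\big)-\mathrm{KL}(d_\pi\|d_{\pi'}). \tag{8}$$

Thus $\lambda\ge0$ certifies that a critical policy is globally optimal. Each of the following assumptions forces this sign.

- **Assumption R (resets).** For every state $s$ and every $b$ with $\nu(b)>0$, some action leads from $s$ to $b$ with probability one. All other transitions are arbitrary.
- **Assumption C (closable pattern).** Transitions are deterministic, and there is one pattern, of positive length. Its last state either equals its first state or has an action leading there.
- **Assumption L (long pattern).** There is one pattern. Under every admissible policy, its first state is reached from every state in expected time at most $H$. The pattern takes at least $H$ actions in every state.

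**Theorem 1.** *Under any one of Assumptions R, C and L, every critical policy of an objective of the form in Eq. 3 is globally optimal. Every critical policy $\pi$ of $L$ satisfies*

$$L(\pi)-L(\pi')\ge\mathrm{KL}(d_\pi\|d_{\pi'})\qquad\text{for all admissible }\pi'. \tag{9}$$

*Under Assumption R, Eq. 9 holds for arbitrary $n\ge0$.*

Concavity in the log frequencies cannot be weakened for separable utilities.

**Proposition 1.** *Let $\phi:(0,\infty)\to\mathbb R$ be nondecreasing and twice continuously differentiable. The following are equivalent.*

1. *In every instance satisfying Assumption R, and for all $c_i>0$, every critical policy of $\sum_i\phi(c_if_{w_i})$ is globally optimal.*
2. *The function $z\mapsto\phi(e^z)$ is concave.*

If the controller chooses the next state freely, a policy is a transition matrix and Eq. 1 is a likelihood.

**Corollary 1.** *Let $x_0,\ldots,x_k$ be a word with $k\ge1$, and take its letters as the state space. Among irreducible transition matrices $M$, the exact stationary likelihood*

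$$d_M(x_0)\prod_{t<k}M(x_t,x_{t+1})$$

*has exactly one critical point with positive likelihood, and this point is its global maximiser. For several independent stationary paths, every critical point with positive likelihood is a global maximiser.*

The proofs for this section are in Appendix A.

## 6 SLOW RESETS

In applications, a reset often takes time. Consider an MDP $\mathcal M$ that satisfies Assumption R through designated reset actions, none of which occurs in a pattern. Form $\mathcal M_D$ by making each reset last a geometric number of steps with mean $D\ge1$. The extra steps are spent in a waiting state that has a single action.

The two MDPs have the same policies. If $\varrho_\pi$ is the frequency of resets in $\mathcal M$, then every pattern frequency is divided by $1+(D-1)\varrho_\pi$ in $\mathcal M_D$. The objective $G_D$ of $\mathcal M_D$ therefore satisfies

$$G(\pi)/D\le G_D(\pi)\le G(\pi). \tag{10}$$

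So optimising $G$, which amounts to stopping the clock during resets, loses at most a factor $D$. The next theorem shows that this is nearly the best possible.

**Theorem 2.**

1. ***Long resets.*** *For every $\delta\in(0,1)$ there is $D_0$ such that the following holds for each integer $D\ge D_0$. Unless P = NP, no polynomial-time algorithm always returns a policy with $G_D(\pi)\ge G_D^\star/D^{1-\delta}$, even for two patterns.*
2. ***Arbitrarily short delays.*** *Fix any rational $D>1$. The frequency of a single pattern in $\mathcal M_D$ can have a suboptimal local maximum. Unless P = NP, maximising this frequency admits no fully polynomial-time approximation scheme.*

The proof is in Appendix B.

## 7 ALGORITHM

Let $\pi_\theta(a\mid s)\propto e^{\theta(s,a)}$, and let $\ell=\sum_i\alpha_i|w_i|=\sum_{s,a}n(s,a)$ be the mean pattern length. For $\varepsilon\in(0,1]$, set

$$\gamma=\frac{\varepsilon}{8\ell+4},\qquad \eta=\frac{\varepsilon}{6N\log(\bar A/\gamma^2)},\qquad \beta=|\mathcal S|+\ell+1.$$

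We ascend $L_\eta=L+\eta\sum_{s,a}\log\pi(a\mid s)$. This objective is Eq. 4 with $n+\eta$ in place of $n$.

> **Algorithm 1: Pattern gradient ascent**
>
> 1. Initialise $\theta=0$.
> 2. At each iteration, let $\pi=\pi_\theta$, compute $d_\pi$, and solve Eq. 5.
> 3. Compute $Q$ and $\lambda$ from Eq. 6 with counts $n+\eta$.
> 4. Update $\theta(s,a)\leftarrow\theta(s,a)+\beta^{-1}\pi(a\mid s)\,[Q(s,a)-\lambda(s)]$ and return to step 2.

**Theorem 3.** *Under Assumption R, the iterates satisfy $G(\pi_t)\ge e^{-\varepsilon}G^\star$ for every*

$$t\ge\frac{8\beta(\ell+2)\log\bar A}{\eta^2}=\widetilde O\!\left(\frac{(|\mathcal S|+\ell)(\ell+1)N^2}{\varepsilon^2}\right). \tag{11}$$

*In the setting of Section 6, the same iterates satisfy $G_D(\pi_t)\ge e^{-\varepsilon}G_D^\star/D$.*

The bound does not depend on mixing times, on the number of patterns, or on how rare the patterns are. The proof and a finite-precision version are in Appendix C.

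## 8 EXAMPLES

**The pattern ABB.** The two-state router, with actions *stay* and *switch*, satisfies Assumption R. Suppose it always leaves A and leaves B with probability $\theta$. Then $m(\mathrm A)=0$ and $m(\mathrm B)=1/\theta$. Both actions leading to A have $Q=0$, while

$$Q(\mathrm A,\text{switch})=\frac{\theta}{1+\theta}>0,\qquad Q(\mathrm B,\text{stay})=\frac1{1-\theta}-\frac1{\theta(1+\theta)}.$$

The last quantity vanishes at $\theta=\sqrt2-1$, so this policy is critical. By Corollary 1 it is the only critical policy in the full two-parameter class.

**The pattern AAA.** Here $f=\mu(\mathrm A,\text{stay})^2/d(\mathrm A)$. The feasible pairs $(\mu(\mathrm A,\text{stay}),d(\mathrm A))=(0.10,0.25)$ and $(0.06,0.09)$ both give $f=0.04$, but their midpoint gives $f<0.038$. Hence no strictly increasing transform of $f$ is concave in the occupancy measure. Theorems 1 and 3 still apply.

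## 9 CONCLUSION

Pattern frequencies can be optimised globally over Markov policies when the patterns can be restarted in one step. With slower resets, the reset time determines the achievable approximation factor up to a factor $D^{o(1)}$. Our convergence bound assumes access to accurate gradients, and we give no sample-complexity bound for black-box utility feedback. Our guarantees also require utilities that increase with the frequencies, so they do not cover pattern penalties.

## A APPENDIX: GLOBAL OPTIMALITY

Write $d,\mu$ for the occupancy measures of $\pi$, and $d',\mu'$ for those of $\pi'$. Let $\mathcal C$ be the recurrent class of $\pi$.

### A.1 Proof of Lemma 1

**The derivative.** Differentiating the stationarity equation towards $\pi'$ gives $\dot d^\top(I-P_\pi)=d^\top(P_{\pi'}-P_\pi)$. Apply both sides to $m$. Eq. 5 and $\sum_s\dot d(s)=0$ give

$$\sum_s\nu(s)\frac{\dot d(s)}{d(s)}=-\sum_{s,a}d(s)\,(\pi'-\pi)(a\mid s)\,Pm(s,a).$$

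Adding the derivative of the second sum in Eq. 4 proves the formula.

**The inequality.** Put $g=\log(d'/d)$ on $\mathcal C$, and $r(s,a)=\log(\pi'(a\mid s)/\pi(a\mid s))$. All sums over pairs below are restricted to $\mu(s,a)>0$. For $y\in\mathcal C$, stationarity of $d'$ gives

$$\frac{d'(y)}{d(y)}\ge\sum_{s,a}\frac{\mu(s,a)P(y\mid s,a)}{d(y)}\cdot\frac{\mu'(s,a)}{\mu(s,a)}.$$

The first factors sum to one. By Jensen's inequality,

$$d(y)g(y)\ge\sum_{s,a}\mu(s,a)P(y\mid s,a)\,[g(s)+r(s,a)].$$

Multiply by $m(y)\ge0$ and sum over the closed class $\mathcal C$:

$$\sum_{s\in\mathcal C}d(s)g(s)\,[m(s)-P_\pi m(s)]\ge\sum_{s,a}\mu(s,a)\,Pm(s,a)\,r(s,a).$$

By Eq. 5, the left side is $-\mathrm{KL}(d\|d')-\sum_s\nu(s)g(s)$. Since $L(\pi')-L(\pi)=\sum\nu g+\sum nr$, Eq. 7 follows.

**Critical policies.** Changing one row of $\pi$ towards action $a$ shows that $Q(s,a)\le\lambda(s)$. Equality holds on the support of that row, because $\lambda(s)$ is the mean of $Q(s,\cdot)$. Also $\lambda=0$ outside $\mathcal C$. Substituting into Eq. 7 gives Eq. 8. □

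### A.2 Proof of Theorem 1

Let $\pi$ be critical for $L$. We show that $\lambda\ge0$. Eq. 9 then follows from Eq. 8 for positive $\pi'$, and by continuity for admissible $\pi'$.

**Under R.** Choose a zero $b$ of $m$, so that $\nu(b)>0$. At any state $s$, the reset $a$ to $b$ has $Pm(s,a)=0$. Hence $\lambda(s)\ge Q(s,a)\ge0$.

**Under C.** Let the pattern run from $b$ to $b'$, and put $\chi=\lambda/d$ on $\mathcal C$. If $\mu(s,a)>0$ and $(s,a)$ leads to $y$, then $Q(s,a)=\lambda(s)$ reads

$$\mu(s,a)\chi(s)=n(s,a)-\mu(s,a)m(y).$$

The pattern enters $y$ exactly $n(y)-\mathbf 1_{y=b}+\mathbf 1_{y=b'}$ times. Sum over the pairs that lead to $y$, and use Eqs. 5 and 6:

$$\chi(y)=1-\frac{\mathbf 1_{y=b'}}{d(y)}+\sum_{(s,a)\to y}\frac{\mu(s,a)}{d(y)}\,\chi(s).$$

For $y\ne b'$, the value $\chi(y)$ thus exceeds an average of values of $\chi$. So $\chi$ attains its minimum at $b'$.

If an action leads from $b'$ to $b$, then $\lambda(b')\ge0$ as under R. If $b'=b$, then $m(b)=0$ and Eq. 5 give $\lambda(b)=n(b)-1+d(b)>0$. In both cases $\lambda\ge0$.

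**Under L.** Here $m\le H$, so $\lambda(s)\ge n(s)-H\ge0$.

**General $U$.** Let $\pi$ be critical for $J$, and let $v\ge0$ be the gradient of $U$ at its log frequencies. Concavity gives

$$J(\pi')-J(\pi)\le\sum_iv_i\,[\log f_{w_i}(\pi')-\log f_{w_i}(\pi)].$$

If $v=0$, we are done. Otherwise, the chain rule shows that $\pi$ is critical for Eq. 4 with pattern weights $v_i/\sum_jv_j$. The right side is then nonpositive by Eq. 9. □

### A.3 Proof of Proposition 1

Theorem 1 shows that statement 2 implies statement 1. Conversely, put $\psi(z)=\phi(e^z)$ and suppose that $\psi''(z_0)>0$.

Take one state and two actions, played with probabilities $p$ and $1-p$. Let the two patterns be $k$ repetitions of each action, and set $c_1=c_2=2^ke^{z_0}$. The objective is

$$\psi\big(z_0+k\log(2p)\big)+\psi\big(z_0+k\log(2-2p)\big).$$

At $p=1/2$, its first derivative is zero and its second derivative is $8k^2\psi''(z_0)-8k\psi'(z_0)$. For large $k$, this critical policy is a strict local minimum. □

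### A.4 Proof of Corollary 1

The MDP whose actions are the next states satisfies Assumption R. Theorem 1 therefore gives global optimality for any number of paths. It remains to prove existence and uniqueness for one path.

Maximise $d(x_0)\prod_tM(x_t,x_{t+1})$ over the compact set of pairs $(d,M)$ with $d$ stationary for $M$. The maximum is positive. At a maximiser, $x_0$ is recurrent and every letter is reachable from it, so $M$ is irreducible. Hence a critical point exists.

Let $M$ and $M'$ both be critical. By Eq. 9 they have the same stationary distribution, which is also stationary for $(M+M')/2$. Strict concavity of the logarithm then forces them to agree on every observed transition.

If an unobserved transition $(i,j)$ has positive probability at a critical point, then

$$0\le\lambda(i)=Q(i,j)=-d(i)m(j).$$

So $m(j)=0$, which means $j=x_0$. The row sums determine these remaining entries, and therefore $M=M'$. □

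## B APPENDIX: HARDNESS WITH SLOW RESETS

We use two published results. Exact cover by 3-sets is NP-complete (Garey & Johnson, 1979). Unless P = NP, set cover with sets of size at most $\Delta$ has no polynomial-time approximation within $\ln\Delta-O(\ln\ln\Delta)$, for large constant $\Delta$ (Trevisan, 2001).

### B.1 A common construction

Let $V$ be a family of sets that covers a universe $E$, and let $r,p,\sigma$ be probabilities. The states are a start $b$, the elements $j\in E$, the sets $v\in V$, and a dead end $\bot$. Every state has a reset to $b$ of mean duration $D$. The other actions are as follows.

| State | Action | Next state |
|---|---|---|
| $b$ | go | a uniform set with probability $r$, otherwise a uniform element |
| $j$ | any $v\ni j$ | $v$ with probability $p$, otherwise $b$ |
| $v$ | fast | $b$ |
| $v$ | slow | $\bot$ with probability $\sigma$, otherwise $b$ |

Let $R(\pi)$ be the mean return time to $b$, so that $d_\pi(b)=1/R(\pi)$. Write $q_v=\pi(\text{slow}\mid v)$.

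### B.2 Proof of Theorem 2, part 1

Put $C=\lceil2/\delta\rceil$. Choose $\Delta$ so that set cover with sets of size at most $\Delta$ is hard to approximate within $C+1$. Let $D\ge2$ satisfy $D^{\delta/2}>20\Delta$, and suppose that the stated algorithm exists.

By trying all values, we may assume that the minimum cover size $k$ is known. Note that $k\ge|E|/\Delta$. If $|V|\le Ck$, output all the sets.

Otherwise take $r=1/D$, $p=1$ and $\sigma=1/2$. The first pattern concatenates the loops $(b,\text{go},v,\text{slow},b)$ over all $v\in V$, and has weight $\alpha=1/(Ck)$. The second pattern is $(b)$, with weight $1-\alpha$. Then $G_D$ is a constant multiple of

$$\widetilde G(\pi)=\frac{\pi(\text{go}\mid b)^{\alpha|V|}\prod_vq_v^\alpha}{R(\pi)}.$$

**A cover gives a good policy.** Always play go, and send each element to a set in a minimum cover. On the cover, take $q_v=1/D$ and otherwise play fast. Off the cover, take $q_v=1$.

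The mean time to reach $b$ is $5/2$ from an element and at most $1+D/2$ from a set. Hence $R\le1+5/2+(1+D/2)/D<5$, and $\widetilde G\ge D^{-1/C}/5$. The algorithm therefore returns a policy with

$$\widetilde G\ge D^{-1+\delta/2}/5>4\Delta/D. \tag{12}$$

**A good policy gives a cover.** Select the $Ck$ sets with the smallest $q_v$, and let $q>0$ be the largest selected value. The numerator of $\widetilde G$ is at most $q$.

From an uncovered element, the process either resets or moves to a set with $q_v\ge q$. Its mean time to reach $b$ is thus at least $qD/2$. If at least $|E|/\Delta$ elements were uncovered, both actions at $b$ would have mean return time at least $qD/(4\Delta)$. This would give $\widetilde G\le4\Delta/D$, contradicting Eq. 12.

So fewer than $k$ elements are uncovered. Adding one set for each gives a cover of size at most $(C+1)k$, and hence P = NP. □

### B.3 Proof of Theorem 2, part 2

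Take $r=1/2$, $p=1-1/D$ and $\sigma=p/(3D|E|)$. The single pattern concatenates the loops $(b,\text{go},v,\text{fast},b,\text{go},v,\text{slow},b)$ over all $v\in V$. Its frequency is a constant multiple of

$$\pi(\text{go}\mid b)^{2|V|}\prod_v\pi(\text{fast}\mid v)\,q_v\Big/R(\pi).$$

**Removing optional resets.** The action slow reaches $b$ in mean time $1+\sigma D\le D$. Choosing a set at an element reaches $b$ in mean time at most $1+pD=D$. Moving reset probability to these actions therefore cannot lower the frequency.

At $b$, the return time is at least $\pi(\text{go}\mid b)$ times its value when go is always played. Setting $\pi(\text{go}\mid b)=1$ therefore cannot lower the frequency either. These changes define a continuous map that fixes the policies without optional resets. It suffices to study those policies, both globally and locally.

**A quadratic approximation.** Write $q_v=(1-y_v)/2$, and define the loads $x_v=\sum_{j\in v}\pi(v\mid j)$, which sum to $|E|$. Then

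$$R=\frac32+\sum_v\kappa_v\Big(1+\frac{\sigma D(1-y_v)}2\Big),\qquad \kappa_v=\frac1{2|V|}+\frac{p\,x_v}{2|E|}.$$

Since $\sum_v\kappa_v=(1+p)/2$, we can write $R=R_0(1-c\cdot y)$. Here $R_0\in[2,3]$ does not depend on the policy, $c_v=\sigma D\kappa_v/(2R_0)$, and $\|c\|_1\le\sigma D/4\le1/4$. For fixed loads, the best log frequency is, up to a constant,

$$\Phi(c)=\max_{y\in(-1,1)^V}\Big[\sum_v\log(1-y_v^2)-\log(1-c\cdot y)\Big].$$

Put $\omega=\|c\|_2^2$. Using $\log(1-y_v^2)\le-y_v^2$, and $-\log(1-t)\le t+t^2$ for $|t|\le1/2$, we get

$$\Phi(c)\le\max_{t\ge0}\,[-t^2+\sqrt\omega\,t+\omega t^2]=\frac{\omega}{4(1-\omega)}.$$

The choice $y=c/2$ gives

$$\Phi(c)\ge\log\frac{1-\omega/4}{1-\omega/2}\ge\log(1+\omega/4).$$

Hence $|\Phi(c)-\omega/4|\le\omega^2$.

Let $\zeta=\sigma Dp/(4R_0|E|)$. Then $\omega$ equals a constant plus $\zeta^2\sum_vx_v^2$. Our choice of $\sigma$ gives $\zeta\ge(\sigma D)^2/4$, so $\omega\le(\sigma D)^2/16\le\zeta/4$. Therefore, for an explicit constant $c_0$ that does not depend on the loads,

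$$\Big|\max_y\log f-c_0-\frac{\zeta^2}{4}\sum_vx_v^2\Big|\le\frac{\zeta^2}{16}. \tag{13}$$

**Hardness.** Let every set have three elements. The convex function $\sum_vx_v^2$ is maximised by a deterministic assignment of elements to sets. For such an assignment,

$$\sum_vx_v^2=3|E|-\sum_vx_v(3-x_v).$$

Its maximum is thus $3|E|$ if an exact cover exists, and at most $3|E|-2$ otherwise. By Eq. 13, the optimal log frequencies in these two cases are separated by $3\zeta^2/8=\Omega(|E|^{-4})$. A fully polynomial-time approximation scheme would distinguish them.

**A suboptimal local maximum.** Take $E=\{1,2\}$ and $V=\{\{1\},\{2\},\{1,2\}\}$. Assign each element to its singleton, and choose a maximising $y^\star$. The first-order condition

$$\frac{2y_v}{1-y_v^2}=\frac{c_v}{1-c\cdot y}$$

shows that $y^\star$ is strictly larger on the singletons than on the pair. For every nearby $y$, moving load to the pair lowers $c\cdot y$, and hence lowers the frequency. Since $y^\star$ is optimal for the original loads, this policy is a local maximum.

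Its loads have $\sum_vx_v^2=2$. Assigning both elements to the pair gives $4$, which is strictly better by Eq. 13. □

## C APPENDIX: CONVERGENCE OF ALGORITHM 1

### C.1 Smoothness without a mixing assumption

**Lemma 2.** *The Hessian of $\theta\mapsto L_\eta(\pi_\theta)$ has operator norm at most $\beta$.*

*Proof.* We use the Markov chain tree theorem (Anantharam & Tsoucas, 1989). For an irreducible chain, $d(s)$ is proportional to $t_s$, the sum over spanning trees directed towards $s$ of the product of their transition probabilities.

Each tree uses at most one transition out of each state. So $t_s(\pi)=\sum_ht_s(h)\prod_i\pi(h(i)\mid i)$, where $h$ ranges over deterministic policies and $t_s(h)\ge0$. The softmax denominators cancel, and

$$\log d_{\pi_\theta}(s)=\log\sum_ht_s(h)\,e^{\sum_i\theta(i,h(i))}-\log\sum_h\Big(\sum_yt_y(h)\Big)e^{\sum_i\theta(i,h(i))}.$$

The Hessian of each logarithm is the covariance matrix of a random vector with squared norm $|\mathcal S|$. Both Hessians lie between $0$ and $|\mathcal S|I$, so their difference has norm at most $|\mathcal S|$.

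Each $\log\pi_\theta(a\mid s)$ has Hessian norm at most one, and these terms have total weight $\ell+\eta N\le\ell+1$. □

### C.2 Near-optimal policies away from the boundary

**Lemma 3.** *Under Assumption R, for each positive $\pi$ and each $\gamma\in(0,1/4]$ there is a policy $\pi'\ge\gamma^2/\bar A$ with $L(\pi')\ge L(\pi)-(2\ell+1)\gamma$.*

*Proof.* Run $\pi$ from $d_\pi$. Let $\tau\ge0$ be the first time that the chain lies in the support of $\nu$, and let $\xi$ be the law of $S_\tau$.

Put $p=1-\gamma-\gamma^2$. The policy $\pi'$ follows $\pi$ with probability $p$, resets to a state drawn from $\xi$ with probability $\gamma$, and acts uniformly with probability $\gamma^2$. Treating distributions as row vectors, we have $d_{\pi'}\ge p\,d_{\pi'}P_\pi+\gamma\xi$. Iterating gives

$$d_{\pi'}\ge\gamma\sum_{t\ge0}p^t\,\xi P_\pi^t.$$

A state $b$ with $\nu(b)>0$ is not visited before $\tau$. The strong Markov property and $p^\tau\le1$ give

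$$\frac{d_\pi(b)}{1-p}=\mathbb E\sum_{t\ge\tau}p^t\,\mathbf 1\{S_t=b\}\le\sum_{t\ge0}p^t(\xi P_\pi^t)(b).$$

Hence $d_{\pi'}(b)\ge d_\pi(b)/(1+\gamma)$. Also $\pi'\ge p\pi$ and $\log p\ge-2\gamma$. Substituting into Eq. 4 proves the lemma. □

### C.3 Proof of Theorem 3

**Some iterate has a small gradient.** By Lemma 1, Algorithm 1 is gradient ascent on $L_\eta$ with step $1/\beta$. By Lemma 2, each step gains at least $\|\nabla L_\eta\|^2/(2\beta)$.

Under the uniform policy, resets give $d(b)\ge1/\bar A$ whenever $\nu(b)>0$. So the initial value is at least $-(\ell+2)\log\bar A$, while $L_\eta\le0$ everywhere. For $t$ as in Eq. 11, some iterate $j<t$ therefore has a gradient $g$ with $\|g\|\le\eta/2$.

**This iterate solves a nearby problem exactly.** Softmax is invariant under shifts within each state, so $\sum_ag(s,a)=0$. With $g$ held fixed, the function $\sum_{s,a}g(s,a)\log\pi_\theta(a\mid s)$ thus has gradient $g$. Hence the positive policy $\pi_j$ is critical for

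$$\widetilde L(\pi)=L(\pi)+\sum_{s,a}\big(\eta-g(s,a)\big)\log\pi(a\mid s).$$

The added counts lie in $[\eta/2,3\eta/2]$. By Theorem 1, $\pi_j$ maximises $\widetilde L$.

**Comparison with the optimum.** Put $\Lambda(\pi)=-\sum_{s,a}\log\pi(a\mid s)\ge0$. For any positive $\pi$, take $\pi'$ from Lemma 3. Then

$$L(\pi_j)-\frac\eta2\Lambda(\pi_j)\ge\widetilde L(\pi_j)\ge\widetilde L(\pi')\ge L(\pi)-(2\ell+1)\gamma-\frac{3\eta N}2\log\frac{\bar A}{\gamma^2}=L(\pi)-\frac\varepsilon2.$$

Take the supremum over $\pi$. Since $L_\eta$ does not decrease along the iterates,

$$L(\pi_t)\ge L_\eta(\pi_t)\ge L_\eta(\pi_j)=2\Big[L(\pi_j)-\frac\eta2\Lambda(\pi_j)\Big]-L(\pi_j)\ge L^\star-\varepsilon.$$

This is the claim for $G$. The claim for $G_D$ follows from Eq. 10. □

### C.4 Finite precision

Suppose that each step uses an estimate $\widehat g$ within $\eta/8$ of the gradient, and that we stop once $\|\widehat g\|\le3\eta/8$. Every earlier step gains at least

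$$\frac{\|\widehat g\|}{\beta}\Big(\frac{\|\widehat g\|}{2}-\frac\eta8\Big)\ge\frac{3\eta^2}{128\beta}.$$

So the procedure stops within a constant multiple of the bound in Eq. 11. At that point the true gradient has norm at most $\eta/2$, and the argument of C.3 applies.

Throughout the run, $\Lambda\le(\ell+2)\log\bar A/\eta$. Each policy can therefore be approximated to inverse-polynomial relative accuracy with polynomially many bits. By Lemma 2, solving the rational linear systems at such an approximation gives a sufficiently accurate $\widehat g$. For rational inputs, the guarantees of Theorem 3 are thus attained in time polynomial in the input size and $1/\varepsilon$.
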